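# Distributed adaptive synchronization on directed graphs: how far can the updating laws differ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical one-sided Lipschitz (QUAD) systems, coupled through all their states on a fixed directed graph with a spanning tree. Each link weight integrates its own power $p_{ij}\ge1$ of the disagreement across that link. For a fixed smallest exponent, we show that the spread of exponents tolerated by all such networks has exact order $1/N$. If the spread is below $1/(16N)$, every network synchronizes in time average. A larger spread, still of order $1/N$, can make a path of scalar linear systems diverge at its open-loop rate. With time-varying nodes, any nonzero spread can cause unbounded bursts. For a fixed common exponent, globally Lipschitz nodes and data bounded by $M$, the worst-case limiting weight is $(NM)^{\Theta(N)}$.

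## 1. Background and motivations

### 1.1 Adaptive synchronization control

Adaptive coupling lets a network synchronize without knowledge of its node dynamics or Laplacian spectrum. Sun, Rantzer, Li and Robertsson [1] allow every local gain to integrate its own power of a local error, so that the controllers need not agree on a design. In Section 5.2 of [1], they suggest that their approach extends to directed networks. They also propose an edge-based law with arbitrary exponents, in which the two ends of an undirected edge share one weight.

We ask how much of this freedom survives when each receiver keeps its own weights, as it must on a directed graph.

### 1.2 Directed adaptive synchronization: problem formulation

Consider $N\ge2$ nodes with states $x_i\in\mathbb R^n$ and

$$\dot x_i=f(x_i,t)+\sum_{j\in\mathcal N_i}k_{ij}(x_j-x_i),\qquad \dot k_{ij}=c_{ij}\|x_j-x_i\|^{p_{ij}},\tag{1}$$

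where $c_{ij}>0$, $k_{ij}(0)>0$ and $p_{ij}\ge1$. A *link* $(i,j)$ leaves node $i$ and means that $i$ measures $j$. A *root* is a node that every node can reach along links.

Throughout, the graph is fixed and has a root. The function $f$ is continuous, locally Lipschitz in $x$, and QUAD: for some $\rho\ge0$,

$$(x-y)^T(f(x,t)-f(y,t))\le\rho\|x-y\|^2 .\tag{2}$$

**Definition 1.** Let $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. A solution *synchronizes* if $D(t)\to0$. It *synchronizes in the mean* if $T^{-1}\int_0^TD\,dt\to0$.

The *exponent tolerance* $\varepsilon_N(p)$ is the supremum of the $\varepsilon\ge0$ for which all solutions of all $N$-node networks (1) with exponents in $[p,p+\varepsilon]$ synchronize in the mean.

### 1.3 Earlier work

Edge-based adaptation on undirected graphs is studied in [2–4], and general updating laws in [5]. These analyses use the symmetry of the weights. On a directed graph, raising a weight can hinder synchronization [6].

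Several designs for directed graphs therefore change the law. They add a state-dependent factor to a node gain [7], adapt along a known spanning tree [8, 9], or preserve a left null vector of the Laplacian [10]. We keep the law (1) unchanged.

### 1.4 Contributions and paper organization

The main result is that, for $N\ge3$ and $p\ge1$,

$$\frac1{16N}\le\varepsilon_N(p)\le(p+1)\Big((p+1)^{1/(N-2)}-1\Big).\tag{3}$$

For fixed $p$, the right side is asymptotic to $(p+1)\ln(p+1)/N$.

Section 2 collects the tools. Section 3 constructs the divergent networks behind the upper bound in (3). It also shows that the time average cannot be dropped. Section 4 proves the lower bound through an estimate valid on every rooted graph. Section 5 uses the same estimate to find the worst-case size of the weights for a common exponent and globally Lipschitz $f$. Section 6 concludes, and the appendix proves two lemmas.

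## 2. Definitions and preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm on a stated time interval. Put $y_{ij}=\|x_i-x_j\|$. A pair of indices is often abbreviated to one letter, as in $k_e$ for $e=(i,j)$.

A *flow* is a nonnegative $N\times N$ matrix $\phi$ with zero diagonal. Its *arcs* are the pairs with $\phi_{ij}>0$. It is a *circulation* if inflow equals outflow at each node. Its Laplacian is given by $(Lh)_i=\sum_j\phi_{ij}(h_i-h_j)$.

### 2.2 Distances between nodes

Suppose that $\dot x_i=f(x_i,t)+\sum_j\kappa_{ij}(x_j-x_i)+u_i$ for $i=a,b$, with $\kappa_{ij}\ge0$. Then, almost everywhere,

$$\dot y_{ab}\le\rho y_{ab}+\sum_j\kappa_{aj}(y_{jb}-y_{ab})+\sum_j\kappa_{bj}(y_{aj}-y_{ab})+\|u_a\|+\|u_b\|.\tag{4}$$

Where $y_{ab}>0$, this follows by taking the inner product with $(x_a-x_b)/y_{ab}$. Where $y_{ab}=0$, the left side vanishes almost everywhere and the right side is nonnegative.

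**Lemma 1.** Solutions of (1) exist for all $t\ge0$, and $D(t)\le \mathrm e^{\rho(t-s)}D(s)$ for $s\le t$.

**Proof.** Apply (4) with $\kappa=k$ and $u=0$. Both sums are nonpositive at a pair attaining $D$, so $\dot D\le\rho D$ almost everywhere. The weights and coupling terms are therefore bounded on bounded intervals. By (2) with $y=0$, so are the states. ∎

### 2.3 Two estimates for circulations

Both lemmas are proved in the appendix. Their constants depend only on $N$, however widely the entries of the circulation vary.

**Lemma 2.** Let $\alpha,\beta$ be flows whose sum $\phi$ is a circulation, and let $Y$ be a pseudometric on the nodes. Let $A$ index the nonzero rows of $\alpha$, and put $E_a(b)=\sum_j\alpha_{aj}(Y_{ab}-Y_{jb})$. Suppose that $\sum_{i,j}\beta_{ij}Y_{ij}\le U$ and that, for some positive numbers $\mu_a$,

$$\mu_bE_a(b)+\mu_aE_b(a)\le(\mu_a+\mu_b)U\qquad(a,b\in A,\ a\ne b).\tag{5}$$

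Then $\phi_{ij}Y_{ij}\le N^{4N-4}U$ for all $i,j$.

**Lemma 3.** Let $L$ be the Laplacian of a circulation $\phi$, let $W$ be a positive diagonal matrix, and put $G(t)=\exp(-tW^{-1}L)W^{-1}$. For all nodes $a,j,i$,

$$\phi_{aj}\int_0^\infty|G_{ai}(t)-G_{ji}(t)|\,dt\le8N^3 .$$

## 3. Loss of synchronization: the case of unequal exponents

### 3.1 Exponential divergence on a path

Let $1\le p<q$ and $h\ge2$. An *arm* consists of the links $(r,r+1)$ for $1\le r\le h$, with exponent $p$, and the links $(r+1,r)$ for $1\le r<h$, with exponent $q$. We consider two networks:

- a single arm, with $N=h+1$, in which node $N$ is a leader;
- the bidirectional path on $N=2h$ nodes, formed by an arm and its image under $i\mapsto2h+1-i$.

**Theorem 1.** Let $n=1$ and $f(x,t)=x$, and suppose that

$$\gamma:=\frac{(p+1)^h}{(q+1)^{h-1}}<1 .$$

For either network, and for any rates and initial weights, there is a constant $A_0$ with the following property. If $y_{r,r+1}(0)\le1$ for $r\ne h$ and $y_{h,h+1}(0)\ge A_0$, then

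$$D(t)\ge\tfrac12D(0)\,\mathrm e^t\qquad\text{for all }t\ge0 .$$

**Proof.** Put $A=D(0)\ge1$, $z_r=x_r-x_{r+1}$, $F_r=k_{r,r+1}$ and $B_r=k_{r+1,r}$. For $1\le r<h$,

$$\dot z_r=-(F_r+B_r)z_r+g_r,\qquad g_r=z_r+B_{r-1}z_{r-1}+F_{r+1}z_{r+1},$$

where terms with index $0$ are omitted. Take norms on $(0,t)$ and let $b_r=\max(1,\|z_r\|_q)$. Write $\lesssim$ for an inequality up to a factor $C(1+t)^C$, with $C$ independent of $t$ and of the initial states. The updating law and Hölder's inequality give $B_r\lesssim b_r^q$ for $r<h$ and $F_r\lesssim b_r^p$ for $r\le h$.

Multiply the equation for $z_r$ by $|z_r|^{q-1}\operatorname{sign}z_r$ and integrate. This gives

$$\tfrac12c_{r+1,r}\|z_r\|_q^{2q}\le\int_0^tB_r|z_r|^q\le1+\|g_r\|_q\,b_r^{q-1}.$$

Hence

$$b_r^{q+1}\lesssim b_r+b_{r-1}^{q+1}+b_{r+1}^{p+1}.$$

We claim that $b_r^{q+1}\lesssim b_{r+1}^{p+1}$ for $r<h$. By induction on $r$, the last display gives $b_r^{q+1}\lesssim b_r^{p+1}+b_{r+1}^{p+1}$. If the second term is the larger, the claim holds. Otherwise $b_r\lesssim1$ because $q>p$, and the claim holds again.

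Lemma 1 gives $b_h\lesssim A\mathrm e^t$. Therefore

$$\int_0^tF_1|z_1|\lesssim b_1^{p+1}\lesssim(A\mathrm e^t)^\gamma .$$

Since $\gamma<1$, summing over unit intervals yields $\int_0^\infty \mathrm e^{-t}F_1|z_1|\,dt\le C'A^\gamma$. Now $\dot x_1=x_1-F_1z_1$, so

$$|\mathrm e^{-t}x_1(t)-x_1(0)|\le C'A^\gamma .$$

The same bound holds for $x_N$, which is either the leader or the end of the second arm. Thus $\mathrm e^{-t}y_{1N}(t)\ge A-2N-2C'A^\gamma$, which is at least $A/2$ for large $A$. ∎

**Example 1.** For $p=1$, $q=2$ and $h=3$ we have $\gamma=8/9$. Mixing the linear and quadratic laws thus causes divergence with four nodes, or on a bidirectional path with six nodes, from an open set of initial states. This does not contradict the shared-weight setting of [1], because here $k_{ij}$ and $k_{ji}$ are updated separately.

### 3.2 Unbounded bursts for every mismatch

**Theorem 2.** Let $1\le p<q$. There is a rooted network with $N=4$ and $n=2$ that has a solution with $\sup_tD(t)=\infty$. Its node dynamics are $f(x,t)=\operatorname{diag}(a_1(t),a_2(t))x$, with $a_1,a_2$ bounded and continuous. Each node uses a single exponent, $p$ or $q$, on all its links.

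**Proof.** Node $0$ is a leader. Node $1$ measures nodes $0,2,3$ with exponent $p$. Nodes $2$ and $3$ measure node $1$ with exponent $q$. All rates and initial weights equal $1$. Choose $1/q<b<1/p$ and put

$$u(t)=(1+t)^{-b},\qquad v(t)=\sum_{l\ge1}l\,\operatorname{sech}(t-2^l).$$

Then $v$ is unbounded and $|\dot v|\le v$. By Minkowski's inequality, its $L^p$ and $L^q$ norms on $(0,t)$ are $O(\log^2(2+t))$.

Starting from $\theta=1/2$ and $F=B=k=1$, solve

$$\dot\theta=F(1-\theta)-2B\theta-k\theta(1-\theta),\qquad\dot F=|(1-\theta)v|^p,$$
$$\dot B=(u^2+\theta^2v^2)^{p/2},\qquad\dot k=(u^2+\theta^2v^2)^{q/2}.$$

The variable $\theta$ stays in $[0,1]$, so the solution is global.

Let $\sigma=(1-bp)/2$. Then $B\ge(1+t)^{2\sigma}$, and $F\le C(1+t)^\sigma$ for some $C\ge1$. Comparison in $\dot\theta\le F-2B\theta$ gives $\theta\le C(1+t)^{-\sigma}$. Summing over dyadic intervals shows that $\theta v\in L^q(0,\infty)$. Also $u\in L^q(0,\infty)$, so $k$ is bounded.

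The functions $a_1=\dot u/u+k$ and $a_2=\dot v/v+k\theta$ are therefore bounded. Substitution shows that

$$x_0=0,\qquad x_1=(0,(1-\theta)v),\qquad x_2=(u,v),\qquad x_3=(-u,v)$$

solves (1), with $k_{10}=F$, $k_{12}=k_{13}=B$ and $k_{21}=k_{31}=k$. Finally, $D\ge v$. ∎

## 4. Synchronization on all rooted graphs: the case of nearly equal exponents

### 4.1 The main estimate

We say that the data are *bounded by* $M\ge1$ if $\rho$, $D(0)$, and all $k_{ij}(0)$, $c_{ij}$ and $1/c_{ij}$ are at most $M$. Every solution has such an $M$. Put

$$C_N=\begin{cases}N^{13}&\text{if $f$ is globally $M$-Lipschitz in $x$},\\N^{6N}&\text{otherwise},\end{cases}\qquad\Lambda=(C_NM)^{16N}.$$

**Theorem 3.** Consider (1) on a fixed rooted graph, with $f$ satisfying (2), data bounded by $M$, and exponents in $[p,q]$, where $p\ge1$. If $\eta:=8N(q-p)<1$, then

$$\int_0^TD(t)^p\,dt\le\big(\Lambda^pT^\eta\big)^{1/(1-\eta)}\qquad\text{for all }T\ge1 .\tag{6}$$

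In particular, the solution synchronizes in the mean if $q-p<1/(16N)$.

Theorem 3, together with Theorem 1 for $h=N-1$, gives (3).

The idea of the proof is that each weight is roughly a power of the $L^p$ distance between two trajectories. If these distances covered too many scales, some group of links would be nearly decoupled from the rest, and nothing could have kept its nodes apart. We show that the range of scales can be charged to the arcs of one spanning forest, which makes its logarithm linear in $N$.

### 4.2 Lengths and test circulations

Fix $T\ge1$. For $0\le\tau\le T$, define

$$Y_{ij}(\tau)=\|y_{ij}\|_{L^p(\tau,T)},\qquad d_{ij}=Y_{ij}(0),\qquad\bar k_e=k_e(T),$$
$$J=\max\big(1,\|D\|_{L^p(0,T)}\big).$$

Both $Y(\tau)$ and $d$ are pseudometrics. We call $d_e$ the *length* of $e$. By Lemma 1,

$$D(t)\le3M\ \ (t\le1/M),\qquad D(t)\le3M\|D\|_{L^p(t-1/M,\,t)}\ \ (t\ge1/M).\tag{7}$$

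Thus $D\le3MJ$ on $[0,T]$, and so

$$\bar k_e-k_e(\tau)\le M(3MJ)^{q-p}Y_e(\tau)^p .$$

If $d_e\ge1$, Hölder's inequality also gives $\bar k_e\ge M^{-1}T^{-(q-p)/p}d_e^p$. Put

$$\Gamma=M^2(3MJT^{1/p})^{q-p},\qquad P=(C_N\Gamma)^2,\qquad Q=(N^3P)^{N-1}.$$

For links $e,g$ with $d_e\ge\max(1,d_g)$, the two bounds imply

$$\bar k_e\ge\frac{d_e^p}\Gamma,\qquad\bar k_g\le2\Gamma\bar k_e,\qquad\bar k_e-k_e(\tau)\le\Gamma\bar k_e\frac{Y_e(\tau)}{d_e}.\tag{8}$$

Fix a root $z$. Consider the Markov chain that jumps along each link $e$ at rate $\bar k_e$. We use two types of circulation, both with flow $\phi_{ij}=\mu_i\bar k_{ij}$ on links.

- **Type I.** The vector $\mu$ is the stationary distribution. It is positive exactly on the roots.
- **Type II.** For a node $o\ne z$, let $\mu_i$ be the expected time spent at $i$ before reaching $z$ from $o$, so that $\mu_z=0$. Add a *return arc* $(z,o)$ of flow $1$, which is not regarded as a link.

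**Proposition 1.** Let $\phi$ be of either type, and let $\delta_*\ge2\sqrt{MJ}$. For Type II, assume that all links leaving $z$ have length at most $\delta_*$. Then every arc of $\phi$ has length at most $Q\delta_*$.

**Proof.** Let $d_{\max}$ be the largest arc length, and assume $d_{\max}>\delta_*$. Define

$$w_e=\phi_ed_e,\qquad\Phi(\delta)=\max\{\phi_e:d_e>\delta\},\qquad\Omega(\delta)=\delta\Phi(\delta),$$

where an empty maximum is zero. The function $\Omega$ is right-continuous and piecewise linear, with downward jumps.

Ignoring directions, let $\mathcal T$ be a maximum spanning forest of the arcs for the weights $\phi_e/d_e\in(0,\infty]$. The ends of any arc $g$ are joined by a path in $\mathcal T$ whose arcs satisfy $\phi_e/d_e\ge\phi_g/d_g$. Comparison with such a forest is a standard device in preconditioning [11].

Fix $\delta\in[\delta_*,d_{\max})$ and put $v=\Omega(\delta)>0$. Let $\delta'$ be the smallest number above $\delta$ with $\Omega(\delta')\le v$. Call an arc or link *short* if its length is at most $\delta$, *long* if its length exceeds $\delta'$, and *middle* otherwise.

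**Claim.** At least one of the following holds:

- (a) some arc $g$ has $\delta<d_g\le N^2\delta$;
- (b) some middle arc $e\in\mathcal T$ has $v<w_e\le Pv$.

Suppose that both fail. Steps 1–4 derive a contradiction, and Step 5 deduces the proposition.

*Step 1: choosing a time window.* Let $\nu(\tau)$ be the maximum of $\phi_eY_e(\tau)$ over the middle arcs $e\in\mathcal T$ with $w_e>Pv$. We show that every middle arc $g$ satisfies

$$\frac{\phi_g}{d_g}Y_g(\tau)^2\le N^2\max\Big(v,\frac{\nu(\tau)^2}{Pv}\Big).\tag{9}$$

This is clear if $w_g\le v$. Otherwise, choose $e$ on the forest path of $g$ with $Y_g\le NY_e$.

- The arc $e$ is not long, since that would give $w_g\le(\phi_e/d_e)\delta'^2\le\Omega(\delta')\le v$.
- If $e$ is short, then $(\phi_g/d_g)Y_e^2\le\phi_g\delta\le v$.
- If $e$ is middle, then $(\phi_g/d_g)Y_e^2\le(\phi_eY_e)^2/w_e$. Because (b) fails, this is at most $v$ or at most $\nu^2/(Pv)$.

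This proves (9).

An arc $g$ attaining $\Phi(\delta)$ is middle, because $\Omega>v$ on $(\delta,d_g)$. Since (a) fails, $w_g>N^2v$. Then (9) at $\tau=0$ gives $\nu(0)>\sqrt P\,v$. The function $\nu$ is continuous and $\nu(T)=0$, so we can fix $\tau$ with

$$\nu(\tau)=\sqrt P\,v=C_N\Gamma v .\tag{10}$$

From now on $Y=Y(\tau)$, and signal norms are taken on $(\tau,T)$. By (9), $\phi_gY_g^2/d_g\le N^2v$ for all middle arcs $g$.

*Step 2: freezing the weights.* Let $F$ be the set of middle links with $w_e>2\Gamma v$. Let $\alpha$ be the restriction of $\phi$ to $F$, and define $A$ and $E_a(b)$ as in Lemma 2. For every node $a$, define $u_a$ by

$$\dot x_a=f(x_a,t)+\sum_{(a,j)\in F}\bar k_{aj}(x_j-x_a)+u_a .$$

Fix $a\in A$ and a link $e\in F$ leaving $a$. No link $g$ leaving $a$ is long, since (8) would then give $w_e\le2\Gamma\phi_g\delta'\le2\Gamma v$. The contribution of a link $g$ to $\mu_a\|u_a\|_p$ is at most

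- $\mu_a\bar k_gd_g\le2\Gamma\phi_e\delta\le2\Gamma v$ if $g$ is short;
- $w_g\le2\Gamma v$ if $g$ is middle and outside $F$;
- $\Gamma\phi_gY_g^2/d_g\le N^2\Gamma v$ if $g\in F$.

Hence $\mu_a\|u_a\|_p\le(N-1)N^2\Gamma v$. For Type II we have $z\notin A$, and the first bound also gives $\mu_a\|u_z\|_p\le2N\Gamma v$.

Let $\kappa_a=\sum_{(a,j)\in F}\bar k_{aj}$. Then

$$\kappa_a\ge\delta^p/\Gamma,\qquad\mu_a\kappa_a\le N\Phi(\delta),\qquad\mu_a\le\Gamma\Phi(\delta)\delta^{-p}.\tag{11}$$

Put $U_a=\|u_a\|_p+MJ+3MJ\kappa_a^{1-1/p}$. Since $MJ\le\delta^2/4$, (11) gives

$$\mu_aU_a\le\big((N-1)N^2+\tfrac14+\tfrac34N\big)\Gamma v\le N^3\Gamma v .\tag{12}$$

If nonnegative functions satisfy $\dot y\le-\kappa y+r$ with $\kappa>0$, Young's convolution inequality gives $\kappa\|y\|_p\le\kappa^{1-1/p}y(\tau)+\|r\|_p$. Apply this to (4) with $\kappa=\kappa_a+\kappa_b$, and use the subadditivity of $\kappa^{1-1/p}$. For distinct $a,b\in A$ we obtain

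$$E_a(b)/\mu_a+E_b(a)/\mu_b\le U_a+U_b .$$

By (12), condition (5) therefore holds for every $U\ge N^3\Gamma v$. For Type II, the same argument for the pair $a,z$ gives

$$E_a(z)\le\mu_a(U_a+\|u_z\|_p)\le2N^3\Gamma v .\tag{13}$$

*Step 3: completing the middle arcs to a circulation.* For $\lambda\in\{\delta,\delta'\}$, restrict $\phi$ to the arcs of length at most $\lambda$. The positive net outflows of this restriction sum to at most $N^2\Phi(\lambda)$, because $\phi$ is a circulation.

Decompose the restriction into cycles and simple paths from sources to sinks, and delete the cycles. The remaining flow $\psi^\lambda$ has the same net outflows, and

$$\sum_e\psi^\lambda_ed_e\le N^2\Phi(\lambda)\cdot N\lambda\le N^3v .$$

Let $\tilde\phi$ be the sum of the middle part of $\phi$, the flow $\psi^\delta$, and the reversal of $\psi^{\delta'}$. This is a circulation. Write $\tilde\phi=\alpha+\beta$. Apart from the flow on a middle return arc, the total of $\beta_ed_e$ is at most $2N^3v+2N^2\Gamma v\le3N^3\Gamma v$.

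If the return arc is middle, use the identity $\sum_{i,j}\tilde\phi_{ij}(Y_{iz}-Y_{jz})=0$ together with (13). They give

$$Y_{oz}\le2(N-1)N^3\Gamma v+3N^3\Gamma v .$$

In all cases, therefore,

$$\sum_e\beta_eY_e\le U:=4N^4\Gamma v .\tag{14}$$

*Step 4: the contradiction.* On middle arcs $\phi\le\tilde\phi$. Lemma 2 thus gives $\nu(\tau)\le4N^{4N}\Gamma v$. This contradicts (10) when $C_N=N^{6N}$.

Now let $f$ be globally $M$-Lipschitz. Put

$$\tilde x_a(t)=x_a(t)-x_z(\tau)-\int_\tau^tf(x_z(s),s)\,ds .$$

Let $W$ be diagonal with $W_{aa}=\mu_a$ on $A$. For $a\notin A$, choose $W_{aa}>0$ so small that $W_{aa}\|\dot{\tilde x}_a\|_p\le\Gamma v$ and $W_{aa}\le\Gamma\Phi(\delta)\delta^{-p}$.

With $L$ the Laplacian of $\tilde\phi$, write $W\dot{\tilde x}=-L\tilde x+r$. Then $r_a+\sum_j\beta_{aj}(x_j-x_a)$ equals $\mu_a(f(x_a,t)-f(x_z,t)+u_a)$ on $A$, and $W_{aa}\dot{\tilde x}_a$ elsewhere. By (12) and (14),

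$$\sum_a\|r_a\|_p\le5N^4\Gamma v .$$

For a middle arc $e=(a,j)$, put $h_i=\phi_e(G_{ai}-G_{ji})$, with $G$ as in Lemma 3. On $(0,\infty)$ we have $\|h_i\|_1\le8N^3$. Since $GW$ is stochastic, we also have $\|h_i\|_\infty\le\Phi(\delta)/W_{ii}$. Interpolation and (11) give

$$W_{ii}\|h_i\|_p\le8N^3\Gamma\Phi(\delta)/\delta .$$

Moreover $\|\tilde x_i(\tau)\|\le3MJ\le\delta^2$. Variation of constants now yields

$$\phi_eY_e\le8N^3(5N^4+N)\Gamma v<N^{13}\Gamma v .$$

This again contradicts (10), and the claim is proved.

*Step 5: counting scales.* Measure sets of $\delta$ by $d\delta/\delta$.

Take a minimum spanning tree of the complete graph for the pseudometric $d$. Every positive $d_g$ lies in $[\ell,N\ell]$, where $\ell$ is the largest edge length on the tree path between the ends of $g$. So the set where (a) holds is covered by at most $N-1$ intervals $[\ell/N^2,N\ell]$. Its measure is at most $(N-1)\ln N^3$.

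For $e\in\mathcal T$, let $I_e$ be the set where (b) holds with the arc $e$. It is a finite union of intervals. If $\delta_1<\delta_2$ lie in $I_e$, then $\delta_2<d_e\le\delta_1'$, and hence $\Omega(\delta_2)>\Omega(\delta_1)$. Thus $\Omega$ maps $I_e$ injectively into $[w_e/P,w_e)$. Since $\ln\Omega$ is piecewise a translation of $\ln\delta$, the measure of $I_e$ is at most $\ln P$.

By the claim, these sets cover $[\delta_*,d_{\max})$. Therefore $\ln(d_{\max}/\delta_*)\le(N-1)\ln(N^3P)=\ln Q$. ∎

### 4.3 Proof of Theorem 3

Put $\delta_0=2\sqrt{MJ}$. Every link leaving $z$ is an arc of the Type I circulation, so it has length at most $Q\delta_0$.

Now apply Proposition 1 to Type II with $\delta_*=Q\delta_0$. The return arc gives $d_{oz}\le Q^2\delta_0$ for every $o\ne z$. Since $D\le\sum_oy_{oz}$, we obtain $J\le2NQ^2\sqrt{MJ}$. Using $C_N\ge N^3$ and $\eta<1$,

$$J\le4MN^2C_N^{12(N-1)}\Gamma^{8(N-1)}\le\Lambda\,(JT^{1/p})^\eta .$$

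This proves (6). If $q-p<1/(16N)$, then $\eta/(1-\eta)<1$, so $T^{-1}\int_0^TD^p\,dt\to0$. Hölder's inequality gives synchronization in the mean. ∎

## 5. Application to worst-case weights with a common exponent

**Theorem 4.** Let all exponents equal $p\ge1$.

(i) On a fixed rooted graph, with $f$ satisfying (2) and data bounded by $M$, the solution synchronizes and all weights converge. Moreover,

$$\int_0^\infty D^p\,dt\le\Lambda^p,\qquad\sup_tD(t)\le3M\Lambda,\qquad k_{ij}(\infty)\le2M\Lambda^p .$$

(ii) For $M\ge1$ and each integer $\ell$ with $2\le\ell\le N-2$, there is a rooted scalar network with $f(x,t)=x$ and data bounded by $M$ such that

$$\min\Big\{\int_0^\infty D^p\,dt,\ \sup_tD(t)^p,\ \max_{i,j}k_{ij}(\infty)\Big\}\ge2^{-p-2}(\ell M)^{N-\ell-1}.$$

For fixed $p$ and globally $M$-Lipschitz $f$, the worst case of each of these three quantities is therefore $(NM)^{\Theta(N)}$ as $N\to\infty$.

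**Proof.** Part (i) follows from (6) with $\eta=0$, from (7), and from integrating the updating law.

For (ii), put $h=N-\ell$. Place $\ell$ nodes at level $0$ and one node at each level $1,\dots,h$. Every node at a level $r<h$ measures the node at level $r+1$, with rate $1$. Every node at a level $1\le r<h$ also measures all nodes at level $0$, with rate $M$.

For $\lambda\in[0,1]$, define $g_0=0$ and

$$g_{r+1}=g_r+\big(\ell Mg_r^{p+1}+\lambda\max(1-g_r,0)\big)^{1/(p+1)} .$$

We have $g_h=0$ at $\lambda=0$ and $g_h\ge1$ at $\lambda=1$. Choose $\lambda>0$ with $g_h=1$. The sequence is then strictly increasing. Since $g_1^{p+1}=\lambda$ and $g_{r+1}^{p+1}\ge\ell Mg_r^{p+1}$,

$$\lambda\le(\ell M)^{-(h-1)}\le\tfrac12 .$$

Give the nodes at level $r$ the value $\xi_i=1-g_r$. The recursion says that, at every node,

$$\sum_{j\in\mathcal N_i}c_{ij}|\xi_j-\xi_i|^p(\xi_j-\xi_i)=-\lambda\xi_i .$$

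Hence $x_i=a(t)\xi_i$ and $k_{ij}=\kappa(t)c_{ij}|\xi_j-\xi_i|^p$ solve (1), provided that

$$\dot a=(1-\lambda\kappa)a,\qquad\dot\kappa=a^p,\qquad a(0)=\kappa(0)=1 .$$

These data are bounded by $M$, and $D=a$.

The amplitude $a$ increases until $\kappa=1/\lambda$, which therefore happens in finite time. By then $\int D^p\,dt=1/\lambda-1\ge1/(2\lambda)$. The quantity $a^p+p(1-\lambda\kappa)^2/(2\lambda)$ is conserved, so $a^p\ge1/(8\lambda)$ at that time.

The recursion also gives $g_h-g_{h-1}\ge g_{h-1}$, so this difference is at least $1/2$. The link to level $h$ then has weight at least $2^{-p}/\lambda$. This proves (ii). The last assertion follows by taking $\ell=\lfloor N/2\rfloor$. ∎

## 6. Conclusions

The free choice of exponents in [1] does not extend to edge-based adaptation on directed graphs. Guaranteed synchronization of all networks (1) requires a common exponent. Guaranteed synchronization in the mean permits a spread of exact order $1/N$.

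We have not determined the sharp constant in (3). For QUAD nodes that are not globally Lipschitz, and for fixed $M$ and $p$, our bounds leave the worst-case weight between $N^{\Omega(N)}$ and $N^{O(N^2)}$. The positive results assume a fixed graph and coupling through all states.

## 7. Appendix

### 7.1 A cut identity

For a circulation, a vector $h$, a set $B$ of nodes and a number $\sigma$, cancellation of the arcs inside $B$ gives

$$\sum_{a\in B}(Lh)_a=\sum_{j\notin B,\,a\in B}\phi_{ja}(h_a-\sigma)+\sum_{a\in B,\,j\notin B}\phi_{aj}(\sigma-h_j).\tag{15}$$

Summing over level sets in this way is familiar from cut-balanced consensus [12].

### 7.2 Proof of Lemma 2

For $\theta>0$, the *$\theta$-blocks* are the connected components of the arcs of flow at least $\theta$, with directions ignored. Let $H_r$ be the supremum of $\theta\operatorname{diam}_YS$ over thresholds $\theta$ with at most $r$ blocks and over their blocks $S$. An empty supremum is zero, so $H_0=0$.

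Fix such a threshold and a block $S$ of diameter $\Delta>0$. Suppose that an arc $(a,j)$ leaves $S$. The threshold $\phi_{aj}$ gives fewer blocks, and one of them contains $S\cup\{j\}$. Hence $\phi_{aj}Y_{jb}\le H_{r-1}$ for all $b\in S$. There are at most $N^2/4$ such arcs.

Choose $c\in S\cap A$ with $\mu_c$ maximal, or any $c\in S$ if $S\cap A$ is empty. The numbers $Y_{ac}$, $a\in S$, include $0$ and a number at least $\Delta/2$. In increasing order, some value $\sigma$ is therefore followed by a gap of at least $\Delta/(2N)$. For $b\in S$, put

$$B(b)=\{a\in S:Y_{ab}>\sigma\},\qquad I(b)=\sum_{j\notin B(b),\,a\in B(b)}\phi_{ja}(Y_{ab}-\sigma)\ge0 .$$

The set $B(c)$ is a nonempty proper subset of $S$. An arc of flow at least $\theta$ crosses its boundary, and inflow equals outflow. Thus $I(c)\ge\theta\Delta/(2N)$.

Apply (15) with $h=Y_{\cdot b}$ and $B=B(b)$. The terms with $j\in S$ in the last sum are nonnegative. The flow $\beta$ contributes at most $U$ to the left side. Hence

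$$I(b)\le\sum_{a\in B(b)\cap A}E_a(b)+U+\tfrac14N^2H_{r-1}.\tag{16}$$

Multiply by $\mu_b$ and sum over $b\in S\cap A$. The condition $Y_{ab}>\sigma$ is symmetric, so the $E$ terms form the pairs in (5). Their sum is at most $(N-1)U\sum_{b\in S\cap A}\mu_b$. Dividing by $\mu_c$ gives

$$I(c)\le N^2U+\tfrac14N^3H_{r-1}.$$

If $S\cap A$ is empty, this follows directly from (16).

Therefore $H_r\le2N^3U+\frac12N^4H_{r-1}$, and induction gives $H_r\le N^{4r}U$. For any arc $(i,j)$, the threshold $\phi_{ij}$ gives at most $N-1$ blocks. So $\phi_{ij}Y_{ij}\le H_{N-1}$. ∎

### 7.3 Proof of Lemma 3

We use the following published bound [13]. The $L^1$ norm of the impulse response of a stable, strictly proper, scalar rational function $H$ is at most twice the sum of its Hankel singular values. If $H$ has degree at most $N$, this is at most $2N\sup_\omega|H(\mathrm i\omega)|$.

Let $\mathbf e_i$ be the $i$th coordinate vector, and put

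$$g=(sW+L)^{-1}\mathbf e_i,\qquad H(s)=\phi_{aj}(g_a-g_j).$$

It suffices to show that $H$ is stable and that $|H(\mathrm i\omega)|\le4N^2$.

Let $h$ be real with $h_j>h_a$. Identity (15) with $\sigma=h_a$ and $B=\{b:h_b>\sigma\}$ gives

$$\phi_{aj}|h_a-h_j|\le\sum_b|(Lh)_b| .$$

Multiplying by a unit complex number and taking real parts extends this to every complex $h$.

Since $G\ge0$ and $\mathbf 1^TWG=\mathbf 1^T$, we have $\sum_bW_{bb}|g_b|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. As $Lg=\mathbf e_i-sWg$,

$$|H(s)|\le1+|s|/\operatorname{Re}s\qquad(\operatorname{Re}s>0).\tag{17}$$

In particular, $H$ has no pole at zero.

A circulation is a nonnegative combination of cycles. The Laplacian of a cycle is normal, and its nonzero eigenvalues have arguments at most $\pi/2-\pi/N$ in absolute value. Hence $h^*Lh$ lies in this closed sector for every $h$. It follows that all poles of $H$ satisfy

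$$|\arg(-s)|\le\pi/2-\pi/N .$$

This is the classical Dmitriev–Dynkin sector, and it shows that $H$ is stable.

We finish with a Bernstein–Walsh type argument. Put $\epsilon=\pi/(2N^2)$ and $\gamma=\pi/(\pi+2\epsilon)$. The map $\zeta=\mathrm i(-s)^\gamma$ sends the sector $|\arg(-s)|<\pi/2+\epsilon$ onto the upper half-plane. On the boundary, (17) gives $|H|\le1+N^2$.

Let $\zeta_l$ be the images of the poles, with multiplicity. By the maximum principle,

$$|H|\prod_l\Big|\frac{\zeta-\zeta_l}{\zeta-\bar\zeta_l}\Big|\le1+N^2 .$$

For $s=\mathrm i\omega$ with $\omega>0$, the argument of $\zeta$ is $\vartheta=\gamma\epsilon$. The argument $\vartheta_l$ of each $\zeta_l$ is at least $\gamma(\epsilon+\pi/N)$. Therefore

$$\Big|\frac{\zeta-\zeta_l}{\zeta-\bar\zeta_l}\Big|\ge\frac{\sin((\vartheta_l-\vartheta)/2)}{\sin((\vartheta_l+\vartheta)/2)}\ge\frac{\vartheta_l-\vartheta}{\vartheta_l+\vartheta}\ge\frac1{1+1/N}.$$

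There are at most $N$ poles, so $|H(\mathrm i\omega)|\le \mathrm e\,(1+N^2)\le4N^2$. Conjugation and continuity cover $\omega\le0$. ∎
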